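# A SHORT PROOF OF THE EQUIVARIANCE BOUND FOR THE REGULAR NONLINEARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regular nonlinearity is a layer of gauge equivariant CNNs that samples a circular signal at $N$ points, applies a Lipschitz activation $f$, and returns the Fourier modes up to frequency $B'$. The paper *Gauge Equivariant Spherical CNNs* bounds its equivariance error by a sum of two terms of order $1/N$, using a summand-by-summand estimate of the Fourier transform. We give a shorter, geometric proof. When $N\ge 2B'$, the two outputs being compared lie in one small disc, and the first term alone bounds the error. When $N<2B'$, the second term already covers the size of the outputs. We recover the bound with its original constants, for all rotation angles, whenever $B'<N$ or $f(0)=0$. In the remaining case the bound is false. For $N>2B'$, the same argument reduces the dependence on $B'$ from $B'^2$ to $\sqrt{B'}$, which is the optimal order over all Lipschitz activations.

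## 1 INTRODUCTION

A neural network on a curved surface stores its features relative to local frames. These frames are arbitrary, so every layer should commute with rotating them. For linear layers this is arranged by a constraint on the kernel. For nonlinear layers, a common choice is to read a feature vector as the Fourier modes of a signal on the circle and to apply an activation to $N$ samples of that signal. This *regular nonlinearity* commutes with the rotations that preserve the sample grid. Theorem 1 of Kicanaoglu et al. (2019) bounds the error at the other angles.

Their proof controls two effects of a small rotation: the samples move, and the Fourier weights move. Each factor gets a Lipschitz estimate and an amplitude estimate. These are combined by a product rule and then summed over samples and frequencies.

We show that the motion of the weights does not need its own estimate. As the angle varies, one mode of the rotated output travels along a circle. At every grid angle it meets the same mode of the output for the rotated input, which moves slowly. Up to the Nyquist frequency, the circular motion covers at most half a turn between two meetings, so it cannot stray from the short chord joining them.

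This observation proves the bound for $N\ge 2B'$, and the case $N<2B'$ needs only the size of the outputs. In that second case we assume $B'<N$ or $f(0)=0$, and we show that this assumption is necessary.

## 2 RELATED WORK

**Regular Nonlinearities.** The layer and the bound are due to Kicanaoglu et al. (2019, Appendix E). The result and its argument reappear in de Haan et al. (2021, Theorem G.1), and we know of no other proof of this inequality. We share their starting point, which is exact equivariance at grid angles together with the Lipschitz continuity of the activated signal. Franzen & Wand (2021) show that sufficient oversampling gives exact equivariance for polynomial activations. He et al. (2021) pass from cyclic equivariance to approximate $\mathrm{SO}(2)$ equivariance for attention layers.

**Aliasing Estimates.** Bounds on the difference between discrete and continuous Fourier coefficients that are uniform in the frequency are known in numerical analysis (Epstein, 2005), as are $L^2$ bounds on aliasing (Kreiss & Oliger, 1979). Up to constants, our rates for $N>2B'$ can also be reached through that theory. Our contribution is the direct argument, which never introduces the continuous Fourier transform.

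**Classical Tools.** We use Thales' theorem and the folklore observation that a curve of length $\ell$ stays within $\ell/2$ of the midpoint of its endpoints. The lower bound in Appendix A adapts a standard use of the Rudin–Shapiro polynomials (Rudin, 1959). Each of these facts is verified below.

## 3 THE REGULAR NONLINEARITY

An input with band limit $B$ is a real signal

$$x(\theta)=x_0+\sum_{k=1}^{B}\big(x_\alpha(k)\cos k\theta+x_\beta(k)\sin k\theta\big).$$

Its size is measured by

$$\|x\|_1=|x_0|+\sum_k\big(|x_\alpha(k)|+|x_\beta(k)|\big),\qquad \|\partial x\|_1=\sum_k k\big(|x_\alpha(k)|+|x_\beta(k)|\big),$$

which bound $|x(\theta)|$ and $|x'(\theta)|$ respectively. Let $f:\mathbb R\to\mathbb R$ have Lipschitz constant $L_f$. Then $y=f\circ x$ is $K$-Lipschitz, where $K=L_f\|\partial x\|_1$.

Let $h=2\pi/N$ be the grid spacing. A gauge transformation by an angle $\varphi$ replaces $x(\theta)$ by $x(\theta+\varphi)$. Applying it before or after the layer gives, at frequency $m$, the complex modes

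$$p_m(\varphi)=\frac1N\sum_{t=0}^{N-1}y(th+\varphi)\,e^{-imth}\qquad\text{or}\qquad q_m(\varphi)=e^{im\varphi}\,p_m(0). \tag{1}$$

The real output $z^{FT}$ is given by $z_0^{FT}=p_0$ and $z^{FT}_\alpha(m)-iz^{FT}_\beta(m)=2p_m$ for $1\le m\le B'$. The output $z^{TF}$ is obtained from the $q_m$ in the same way. These are the quantities of Kicanaoglu et al. (2019), who write $\varphi=\delta h$ with $\delta\in[0,1)$. Since $|\mathrm{Re}\,w|+|\mathrm{Im}\,w|\le\sqrt2\,|w|$,

$$\|z^{FT}-z^{TF}\|_1\le|p_0-q_0|+2\sqrt2\sum_{m=1}^{B'}|p_m-q_m|\le(3B'+1)\max_{0\le m\le B'}|p_m-q_m|. \tag{2}$$

## 4 EQUIVARIANCE ERROR BOUNDS

### 4.1 THE MAIN BOUND

We use Thales' theorem in the following form: *a circular arc of at most half a turn lies in the closed disc that has its chord as a diameter.* Indeed, for $|s|\le\gamma\le\pi/2$ we have $|e^{is}-\cos\gamma|^2=1-2\cos s\cos\gamma+\cos^2\gamma\le\sin^2\gamma$.

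**Theorem 1.** *Let $f$ be $L_f$-Lipschitz, and suppose that $B'<N$ or $f(0)=0$. For every band limited input $x$ and every angle $\varphi$,*

$$\|z^{FT}-z^{TF}\|_1\le\frac{4\pi L_f}{N}\Big(\big(2B'+\tfrac12\big)\|\partial x\|_1+B'(B'+1)\|x\|_1\Big). \tag{3}$$

*The first term alone suffices if $N\ge2B'$, and the second alone suffices if $N<2B'$.*

*Proof.* Let $N\ge 2B'$. Fix $0\le m\le B'$ and drop the subscript. The curve $p$ is $K$-Lipschitz, being an average of $K$-Lipschitz functions. Shifting the index in Eq. 1 gives $p(\varphi+h)=e^{imh}p(\varphi)$, so $p=q$ at all multiples of $h$. Let $P,Q$ be their common values at two consecutive multiples enclosing $\varphi$, and let $c=(P+Q)/2$. Then

$$2|p(\varphi)-c|\le|p(\varphi)-P|+|p(\varphi)-Q|\le Kh. \tag{4}$$

Meanwhile $q$ runs from $P$ to $Q$ along a circular arc of angle $mh\le\pi$, so by Thales' theorem

$$2|q(\varphi)-c|\le|P-Q|\le Kh. \tag{5}$$

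Hence $|p(\varphi)-q(\varphi)|\le Kh$. By Eq. 2 the error is at most $(3B'+1)Kh$, and the first term of Eq. 3 equals $(4B'+1)Kh$.

Now let $N<2B'$. We may assume $f(0)=0$, because for $B'<N$ subtracting a constant from $f$ changes none of the differences $p_m-q_m$. Then $|y|$, $|p_m|$ and $|q_m|$ are all at most $L_f\|x\|_1$. By Eq. 2 the error is at most $(6B'+2)L_f\|x\|_1$, and the second term of Eq. 3 is at least $2\pi(B'+1)L_f\|x\|_1$. $\square$

### 4.2 COMPARISON WITH THE ORIGINAL THEOREM

**The hypothesis.** The original statement places no condition on $f(0)$, but its proof uses $|y|\le L_f\|x\|_1$, which presupposes $f(0)=0$. Our hypothesis is weaker than that, and it cannot be relaxed. Suppose that $B'\ge N$ and $f(0)\ne0$, and take $x=0$ and $\varphi=h/2$. Then $p_N=f(0)$ and $q_N=-f(0)$, while the right side of Eq. 3 vanishes. Theorem 1 therefore covers exactly those $f$, $N$ and $B'$ for which the original statement is true.

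**The argument.** Eqs. 4 and 5 replace the Lipschitz estimate for the Fourier weights, the product estimate, the separate bound for the constant mode, and the summation of a frequency-dependent error. For $N\ge2B'$, the amplitude estimate is not needed either.

The second case of our proof is there only to cover output frequencies above $N/2$. It does not arise for the layer as originally specified, where $B'=B$ and $N\ge2B+1$. The proof also applies directly to every angle, with no reduction to small rotations.

### 4.3 ALL FREQUENCIES AT ONCE

The proof of Theorem 1 is complete. As a by-product, replacing the disc by a ball gives a better dependence on the band limit.

**Theorem 2.** *Let $f$ be $L_f$-Lipschitz and let $N>2B'$. For every band limited input $x$ and every angle $\varphi$,*

$$\|z^{FT}-z^{TF}\|_1\le\frac{2\pi L_f}{N}\sqrt{4B'+1}\;\|\partial x\|_1 .$$

*Proof.* Consider the vectors $p=(p_m)_{|m|\le B'}$ and $q=(q_m)_{|m|\le B'}$ with the Euclidean norm. These frequencies are distinct modulo $N$, so Bessel's inequality on the $N$ samples gives

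$$\|p(\varphi)-p(\psi)\|_2^2\le\frac1N\sum_{t=0}^{N-1}|y(th+\varphi)-y(th+\psi)|^2\le K^2|\varphi-\psi|^2 .$$

Thus $p$ is again $K$-Lipschitz, which gives Eq. 4 and the second inequality of Eq. 5 for vectors. The first inequality of Eq. 5 holds in each coordinate, and hence in the Euclidean norm. So $\|p(\varphi)-q(\varphi)\|_2\le Kh$. The modes at $m$ and $-m$ are conjugate, so Eq. 2 and the Cauchy–Schwarz inequality yield

$$\|z^{FT}-z^{TF}\|_1\le|p_0-q_0|+\sqrt2\sum_{0<|m|\le B'}|p_m-q_m|\le\sqrt{4B'+1}\;Kh.\qquad\square$$

Appendix A shows that the order $\sqrt{B'}/N$ cannot be improved uniformly over Lipschitz activations. A particular fixed activation may have a smaller error.

## 5 CONCLUSION

For $N\ge 2B'$, the equivariance bound for the regular nonlinearity follows from comparing a slow curve and a circular arc with the same endpoints. Together with a size estimate for $N<2B'$, this proves the original inequality on its whole range of validity, namely $B'<N$ or $f(0)=0$. For $N>2B'$, the same comparison gives the optimal worst-case order in $N$ and $B'$.

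## A A MATCHING LOWER BOUND

This appendix is not used in the proofs of Theorems 1 and 2.

**Proposition 3.** *Let $B'\ge3$ and $N>2B'$. There is a $1$-Lipschitz activation $f$, depending on $N$ and $B'$, such that the input $x(\theta)=\cos\theta$ and the angle $\varphi=\pi/N$ give $\|z^{FT}-z^{TF}\|_1\ge\sqrt{B'}/(3N)$.*

*Proof.* Define the Rudin–Shapiro polynomials by $U_0=V_0=1$ and

$$U_{k+1}(w)=U_k(w)+w^{2^k}V_k(w),\qquad V_{k+1}(w)=U_k(w)-w^{2^k}V_k(w).$$

By the parallelogram law, $|U_k|^2+|V_k|^2=2^{k+1}$ on the unit circle. Choose $n=2^k$ with $3n\le B'<6n$. Then $U_k(w)=\sum_{j=0}^{n-1}\varepsilon_jw^j$ with signs $\varepsilon_j=\pm1$, and

$$g(\theta)=\frac1{\sqrt{2n}}\sum_{j=0}^{n-1}\varepsilon_j\cos\big((N+3j+2)\theta\big)=\frac{\mathrm{Re}\big(e^{i(N+2)\theta}\,U_k(e^{3i\theta})\big)}{\sqrt{2n}}$$

satisfies $|g|\le1$. Write $g(\theta)=G(\cos\theta)$ with $G$ a polynomial. Let $f$ be a primitive of $G$ on $[-1,1]$, extended continuously by constants. Then $f$ is $1$-Lipschitz and $y'(\theta)=-g(\theta)\sin\theta$.

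Expanding the products and integrating gives

$$y(\theta)=b_0+\sum_{m\in M}b_m\cos\big((N+m)\theta\big),\qquad |b_m|=\frac1{2\sqrt{2n}\,(N+m)}\ge\frac1{3N\sqrt{2n}},$$

where $M=\{3j+1,\,3j+3:0\le j<n\}$ consists of $2n$ elements of $\{1,\dots,B'\}$.

Since $N>2B'$, Eq. 1 gives $p_m(\varphi)=\frac12b_me^{i(N+m)\varphi}$ and $q_m(\varphi)=\frac12b_me^{im\varphi}$ for $m\in M$. At $\varphi=\pi/N$ these are opposite, so

$$\|z^{FT}-z^{TF}\|_1\ge2\sum_{m\in M}|p_m-q_m|=2\sum_{m\in M}|b_m|\ge\frac{2\sqrt{2n}}{3N}\ge\frac{\sqrt{B'}}{3N}.\qquad\square$$
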